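# Stable Disagreement on Identical Data: Critical Learning Rates of Decentralized Unified Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Lasting disagreement between decentralized workers is usually attributed to heterogeneous data. We ask when the optimizer can sustain it alone. We study D-SUM, the unified momentum method of Du and Ni, on a path of $n$ workers that share one analytic non-convex loss, with $1-\beta$ of the order of the spectral gap. The answer changes at $\alpha=1/(1-\beta)$.

Below this value, a range that includes heavy ball and Nesterov momentum, agreement from almost every initial state is guaranteed up to an effective learning rate $\Theta(n^{-2})$ and no further. Failure occurs even on a Polyak–Łojasiewicz (PL) loss with a single critical point, and it survives bounded gradient noise for exponentially many rounds. At $\alpha=1/(1-\beta)$ the critical rate is $\Theta(n^{-1})$, a factor $n$ beyond the usual spectral-gap condition. Above this value it is $\Omega(n^{-1})$ in every dimension and $\Theta(\log^{-2}n)$ for scalar models.

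## 1 Introduction

In decentralized learning, workers alternate local optimization with gossip. D-SUM [Du and Ni, 2023] uses the unified momentum step of Yan et al. [2018] and gossips both the model and the auxiliary variable. Its parameter $\alpha$ gives heavy ball at $0$ and Nesterov momentum at $1$. Du and Ni test values up to $15$ and find accuracy sensitive to this choice.

Earlier work controls disagreement on non-convex losses in two ways.

- *Convergence-rate analyses keep the learning rate small.* With plain gossip, it must be at most of the order of the spectral gap $\rho$ [Yu et al., 2019; Koloskova et al., 2020]. Recent momentum methods retain a network-dependent cap [Ghaderyan and Werner, 2026]. Larger steps are known under convexity [Vogels et al., 2022] or with accelerated gossip [Huang et al., 2024].
- *Landscape analyses allow disagreement in the limit.* Decentralized gradient descent (DGD) converges to a critical point of a penalized loss [Zeng and Yin, 2018], almost always a second-order one [Daneshmand et al., 2020]. The disagreement bounds scale as the learning rate divided by $\rho$.

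Neither approach answers the following question. **If all workers have the same loss, how large can the learning rate be before disagreement becomes stable, and how does this depend on $\alpha$?**

The closest results concern reaction–diffusion equations. Gradient systems on convex domains have no stable nonconstant equilibria [Casten and Holland, 1978; Matano, 1979; Jimbo and Morita, 1994]. Activator–inhibitor and fourth-order equations can have them [Nishiura and Fujii, 1987; Kalies et al., 1998]. So can lattices [Keener, 1987], although the lattice effect is exponentially small for analytic equations [Fiedler and Scheurle, 1996]. We build on these ideas.

Our **main contributions** are as follows.

- For $\alpha\ge1/(1-\beta)$, we prove agreement on a path for effective learning rates up to order $\sqrt\rho$, in every dimension. This order is optimal for DGD.
- For $\alpha>1/(1-\beta)$ and scalar models, we extend the range to order $\log^{-2}n$, which is also optimal.
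- For $\alpha<1/(1-\beta)$, we construct spurious attractors at learning rates of order $\rho$, including one on a PL loss.

## 2 Agreement under Unified Momentum

### 2.1 Notation and Preliminary

The workers $1,\dots,n$ form a path, with $n\ge3$ and graph Laplacian $\Lambda$. The Metropolis–Hastings rule gives the consensus matrix $W=I-\Lambda/3$. Put $s_j=\pi(j-\frac12)/n$. The eigenvectors of $W$ are $(\cos ks_j)_j$, with eigenvalues
$$w_k=\tfrac13\big(1+2\cos(k\pi/n)\big)>-\tfrac13,\qquad 0\le k<n .$$
We write $\rho=\pi^2/(3n^2)$, which is asymptotic to the gap $1-w_1$.

The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\infty$ is the largest norm of a worker's block. The second difference is $\Delta u_j=u_{j+1}-2u_j+u_{j-1}$. Constants $c,C>0$ never depend on $n$.

### 2.2 D-SUM Algorithm

For $\alpha\ge0$ and $0<\beta<1$, a local step is
$$v^+=x-\alpha\eta\nabla f(x),\qquad x^+=x-\eta\nabla f(x)+\beta(v^+-v).$$
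A round consists of $K$ local steps, after which both $x$ and $v$ are multiplied by $W$. Unless stated otherwise, $K=1$ and gradients are exact.

Define
$$\gamma=\frac{\eta}{1-\beta},\qquad a=\alpha(1-\beta),\qquad e=\frac{\beta}{1-\beta}(v-x),\qquad z=x-e .$$
We call $\gamma$ the effective learning rate. Substitution, as in Lemma 1 of Du and Ni [2023], gives
$$z^+=z-\gamma\nabla f(x),\qquad e^+=\beta e+\beta(1-a)\gamma\nabla f(x),\qquad x=z+e. \tag{1}$$

The state is the collection of all pairs $(z_i,e_i)$. When $a=1$ we start from $v=x$. Then $e$ stays zero, the state is $x$ alone, and D-SUM is DGD with step $\gamma$.

### 2.3 Theoretical Analysis

Let $\mathcal F_B^d$ be the class of $f\in C^2(\mathbb R^d)$ satisfying two assumptions.

**Assumption 1 (Smooth loss with weight decay).** For all $x$, $\|\nabla f(x)-x\|\le1$ and $\|\nabla^2f(x)\|\le B$.

**Assumption 2 (Analyticity).** For every real $x$ with $\|x\|\le1$, $\nabla f$ extends holomorphically to the complex ball of radius $1/B$ about $x$, with Jacobian norm at most $B$.

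After rescaling, any analytic loss with bounded gradient and Hessian, plus weight decay, belongs to such a class.

**Definition 1 (Critical learning rate).** D-SUM *synchronizes* on $f$ if $\max_{i,j}\|x_i^t-x_j^t\|\to0$ for Lebesgue-almost every initial state. For given $a,\beta,n,d,B$, let $\gamma_*$ be the infimum of the $\gamma$ for which it fails to synchronize on some $f\in\mathcal F_B^d$.

The usual contraction argument gives the following baseline. All proofs are in the Appendix.

**Proposition 1.** D-SUM synchronizes if $w_1\big(1+\gamma B(1+|a-1|)\big)<1$. Hence $\gamma_*\ge c\rho$.

#### Analysis at and above the threshold

**Theorem 1.** Let $a\ge1$. There is $c=c(a,B)>0$ with the following property. Suppose $\gamma\le c/n$ and, if $a>1$, also $1-\beta\le c/n$. Then for every $d$ and every $f\in\mathcal F_B^d$:

1. Every fixed point at which two workers disagree is linearly unstable.
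2. From almost every initial state, all workers converge to one point $x_*$ with $\nabla f(x_*)=0$ and $\nabla^2f(x_*)\succeq0$.

**Theorem 2.** Let $a>1$, $b>0$, $1-\beta=b\rho$ and $d=1$. For large $n$, both conclusions of Theorem 1 hold whenever $\gamma\le c/\log^2n$, where $c=c(a,b,B)>0$.

**Theorem 3.** Let $B$ exceed an absolute constant, let $d\ge1$, and let $n$ be large. If $a=1$, then $\gamma_*\le C/n$. If $a>1$ and $1-\beta=b\rho$, then $\gamma_*\le C/\log^2n$.

**Remark 1.** The exponents have a simple interpretation. A boundary between two groups of workers is held in place by the lattice, with strength $e^{-\Theta(1/\sqrt\gamma)}$. At $a=1$ the ends of the path attract it with strength $e^{-\Theta(n\sqrt\gamma)}$, and the two effects balance at $\gamma\asymp1/n$. For $a>1$ the auxiliary variable adds an attraction that is only polynomially small.

#### Analysis below the threshold

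**Theorem 4.** Fix $a\in[0,1)$, $b,g>0$ and $K\ge1$. Suppose that, as $n\to\infty$,
$$\alpha(1-\beta)\to a,\qquad K(1-\beta)/\rho\to b,\qquad K\gamma/\rho\to g .$$
For each $d\in\{1,4\}$ there are $B,r,c>0$ and a loss $f\in\mathcal F_B^d$, all independent of $n$, such that the following hold for large $n$.

1. D-SUM has a fixed point with $\|x_1-x_n\|\ge c$. It attracts every state within $\|\cdot\|_\infty$-distance $r$ of it.
2. For $d=4$, the loss has exactly one critical point and satisfies the PL inequality $\|\nabla f\|^2\ge c(f-\min f)$. Nevertheless, $\|\nabla f(x_i)\|\ge c$ for every worker at the fixed point.
3. Add uniformly bounded, conditionally centered noise to the gradients. A run started within distance $r$ keeps these lower bounds for $e^{c'n^2}$ rounds, with probability at least $1-e^{-c'n^2}$. Here $c'>0$ also depends on the noise bound.

**Remark 2.** Every fixed $\alpha$ gives $a=0$, so heavy ball and Nesterov momentum are covered. On the PL loss with $K=1$, keep $\beta$ and $\eta$ and raise $\alpha$ to $1/(1-\beta)$. By Theorem 1, almost every run then converges to the global minimizer.

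## 3 Evaluation

We report no experiments. Table 1 collects the consequences of Section 2.

*Table 1: Critical learning rates as $n\to\infty$, for $1-\beta=b\rho$ and fixed $B\ge B_0(a,b)$.*

| $a=\alpha(1-\beta)$ | Dimension | $\gamma_*$ | From |
|---|---|---|---|
| $a<1$, or $\alpha$ fixed | any | $\Theta(n^{-2})$ | Proposition 1, Theorem 4 |
| $a=1$ (DGD) | any | $\Theta(n^{-1})$ | Theorems 1, 3 |
| $a>1$ | $d=1$ | $\Theta(\log^{-2}n)$ | Theorems 2, 3 |
| $a>1$ | $d\ge2$ | between $c/n$ and $C/\log^2n$ | Theorems 1, 3 |

**Sensitivity of $\alpha$.** At Du and Ni's default $\beta=0.9$, the threshold is $\alpha=10$, which lies inside their search range. Table 1 is asymptotic, and we do not claim that it explains their accuracies.

**Effect of initialization.** Identical workers with exact gradients never separate from a common start. Our results concern recovery once their states differ. Theorems 1 and 2 give no recovery time, and the analogous continuum motion can be exponentially slow [Carr and Pego, 1989].

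**Effect of topology.** On rings, winding configurations can be stable without momentum [Wiley et al., 2006]. The path removes this mechanism and isolates the effect of $\alpha$.

## 4 Conclusion

On a path, gossiped momentum can create attractors where the loss has no spurious critical point and DGD succeeds. The value $\alpha=1/(1-\beta)$ separates this behavior from a regime with a much larger range of safe learning rates. The order of $\gamma_*$ for $a>1$ and $d\ge2$ remains open, as does the extension of Theorems 1 and 2 to $K>1$.

## A Prerequisite

- **Fact 1** [Attouch et al., 2013]. Let $E$ be $C^1$. Suppose a bounded sequence satisfies $E(u^t)-E(u^{t+1})\ge c\|u^{t+1}-u^t\|^2$ and $\|\nabla E(u^{t+1})\|\le C\|u^{t+1}-u^t\|$. If $E$ is analytic near a limit point, the sequence converges.
- **Fact 2** [Lee et al., 2019]. For a $C^1$ self-map of Euclidean space with everywhere invertible Jacobian, the initial points that converge to linearly unstable fixed points form a null set.
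- **Fact 3** [Hirsch, 1976, Chapter 8]. Let $\Phi_\theta$, $0\le\theta\le1$, be a smooth family of embeddings into $\mathbb R^d$ of an open neighborhood of a compact set in $\mathbb R^d$, with $\Phi_0$ the inclusion. Near that set, $\Phi_1$ agrees with a diffeomorphism of $\mathbb R^d$ that is the identity outside a bounded set.
- **Fact 4.** Suppose $Y_j\ge0$, $Y_1\le M$ and $Y_{j+1}\le M+\theta^2\sum_{i=1}^j(j+1-i)Y_i$, with $\theta\ge0$. Then $Y_j\le M\exp(\theta j)$. This follows by induction from $\Delta\exp(\theta j)\ge\theta^2\exp(\theta j)$.
- **Fact 5.** Replacing $f$ by $f(Rx)/R^2$ only rescales the trajectories. Adding new coordinates with loss $\frac12\|\cdot\|^2$ preserves a failure to synchronize.

*Proof of Proposition 1.* Let a tilde denote deviation from the worker average. The deviation of the stacked gradients has norm at most $B\|\tilde x\|$. By (1), a round multiplies $\|\tilde z\|+\|\tilde e\|$ by at most the stated factor. ∎

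For $a\ge1$, put $\sigma=\sqrt{\beta(a-1)}$, $\xi=(z,e/\sigma)$ and $\nu=(1,\sigma)^\top$, so that $x=\nu^\top\xi$. Matrices of size two act on the two blocks of $\xi$. If $a=1$, the second block is a dummy variable multiplied by $\beta$ at each step. In that case $\beta$ does not affect $x$, and we take $1-\beta=\gamma$.

**Lemma 1 (Gradient form).** For $a\ge1$, the local step is $S=\mathrm{id}-\Gamma$, where $\Gamma$ is the gradient of
$$\gamma f(\nu^\top\xi)+\tfrac{1-\beta}{2}\|\xi^{(2)}\|^2 .$$
Suppose $\gamma\|\nu\|^2+1-\beta\le1$. Then $\|\xi^t\|_\infty\le2\max\{1,\|\xi^0\|_\infty\}$ for all $t$, and fixed points satisfy $\|\xi\|_\infty\le1$ and $\|x\|_\infty\le1$.

*Proof.* The first claim restates (1). Put $H=\gamma\nu\nu^\top+\mathrm{diag}(0,1-\beta)$ and $\iota=(1,0)^\top$. Then $H\iota=\gamma\nu$, so
$$\Gamma(\xi)=H\big(\xi+\iota(\nabla f(x)-x)\big).$$
Let $(\lambda_k,p_k)$, $k=1,2$, be orthonormal eigenpairs of $H$. We have $0<\lambda_k\le1$. A local step moves $p_k^\top\xi$ a fraction $\lambda_k$ of the way to a vector of norm at most $|p_k^\top\iota|$. Gossip takes convex combinations.

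This bounds the orbits and gives $\|p_k^\top\xi\|_\infty\le|p_k^\top\iota|$ at a fixed point. Hence $\|\xi\|_\infty\le1$ there, and
$$\|x\|_\infty\le\sum_k|p_k^\top\nu|\,|p_k^\top\iota|=\iota^\top H\iota/\gamma=1 .\qquad∎$$

## B Proof of Theorems 1 and 2

**Proof sketch.** The classical continuum argument tests stability with the spatial derivative of an equilibrium. We use a difference formula of very high order, which obeys the chain rule up to an exponentially small error. This device follows Neishtadt [1984] and Gelfreich and Vieiro [2018].

Take $\epsilon^2=2c/n$ for Theorem 1 and $\epsilon^2=2c/\log^2n$ for Theorem 2. Then $\gamma+1-\beta\le\epsilon^2$ and $\|\Gamma'\|\le C\epsilon^2$. The constant $c$ is chosen last.

The map $S$ is the gradient of a strongly convex function, so its inverse is also a gradient. Write
$$Q=3(S^{-1}-\mathrm{id})=\nabla\Pi,\qquad \|Q'\|\le C\epsilon^2 .$$
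In the variables $u=S(\xi)$, a round is
$$u^{t+1}+\tfrac13Q(u^{t+1})=Wu^t. \tag{2}$$

Let $u$ be a fixed point. Extend it to $\mathbb Z$ by even reflection about $\frac12$ and $n+\frac12$. Then $\Delta u_j=Q(u_j)$ for all $j$. By Lemma 1, Assumption 2 and the contraction principle, $Q$ is holomorphic on a ball of fixed radius $r_0$ about each $u_j$, with $\|Q\|,\|Q'\|\le C\epsilon^2$ there.

Also, $u$ is bounded and $u_{j+m}-u_j=m(u_{j+1}-u_j)+O(m^2\epsilon^2)$. Taking $m=\lceil1/\epsilon\rceil$ gives
$$\|u_{j+1}-u_j\|\le C\epsilon. \tag{3}$$

**Lemma 2 (Discrete derivative).** Let $u$ be nonconstant and let $N=\lfloor c_1/\epsilon\rfloor$, where $c_1$ is a small constant independent of $c$. There is a unit vector $y=(y_1,\dots,y_n)$ such that, with $y_0=-y_1$ and $y_{n+1}=-y_n$,
$$\Delta y_j=Q'(u_j)y_j+r_j,\qquad \|r\|\le\delta^2,\qquad \delta:=Cn2^{-N/2}. \tag{4}$$

*Proof.* Let $(D_0u)_j=(u_{j+1}-u_{j-1})/2$ and
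$$D=D_0\sum_{m=0}^{N-1}a_m(-\Delta)^m,\qquad a_m=\frac{(m!)^2}{(2m+1)!}\le4^{-m}.$$
Thus $(Du)_j=\sum_{|k|\le N}d_ku_{j+k}$, with $\sum_kd_k=0$ and $\sum_k|d_k|\le N$. The identity $\sum_{m\ge0}a_m(2-2\cos\theta)^m=\theta/\sin\theta$ shows that $D$ has symbol $i\theta+O(\theta^{2N+1})$. So $D$ differentiates polynomials of degree at most $2N$ exactly.

The sequence $Du$ is odd about both reflection points. For $1\le k<n$, $D$ maps $\cos ks_j$ to $-\sin ks_j$ times a factor of at least $\sin(\pi/n)\ge2/n$. Orthogonality gives $\|Du\|\ge\omega/n$, where $\omega=\max_{i,j}\|u_i-u_j\|$.

Fix $j$. For complex $|\mu|\le2$ and $|k|\le N$, define $U_k(\mu)$ by
$$U_0=u_j,\qquad U_1=u_j+\mu(u_{j+1}-u_j),\qquad \Delta U_k=\mu^2Q(U_k).$$
Then $U_k(1)=u_{j+k}$. Summing twice gives
$$\|U_k-u_j\|\le2N\|u_{j+1}-u_j\|+4N^2\max_{|l|<|k|}\|Q(U_l)\| .$$
By (3) and induction, this is at most $C(c_1+c_1^2)<r_0$, so every $U_k$ is holomorphic in $\mu$. Since $\|Q(U_l)\|\le2\omega+C\epsilon^2\|U_l-u_j\|$, the same inequality gives $\max_k\|U_k-u_j\|\le CN^2\omega$. Therefore
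$$R(\mu)=\sum_kd_k\big[Q(U_k)-Q(u_j)-Q'(u_j)(U_k-u_j)\big]$$
satisfies $\|R(\mu)\|\le CN^3\epsilon^2\omega\le CN\omega$.

By induction on $m$, the coefficients of $\mu^m$ in $U_k$ and in $Q(U_k)$ are polynomials in $k$ of degree at most $m$. On the coefficients with $m\le2N$, the sum $\sum_kd_k$ acts as $\partial_k$ at $k=0$. The chain rule for formal power series then gives $R(\mu)=O(\mu^{2N+1})$. By the Schwarz lemma, $\|R(1)\|\le CN4^{-N}\omega$.

Finally, $R(1)=\Delta(Du)_j-Q'(u_j)(Du)_j$. So $y=Du/\|Du\|$ has $\|r\|\le Cn^{3/2}N4^{-N}\le\delta^2$. ∎

**Lemma 3 (Negative direction).** Under the hypotheses of either theorem, $A=\Lambda+\mathrm{diag}(Q'(u_j))$ is not positive semidefinite at a nonconstant fixed point.

*Proof.* Suppose $A\succeq0$. For small $c$ we have $\delta\le1$. Equation (4) and its boundary values give
$$0\le y^\top Ay=-2\|y_1\|^2-2\|y_n\|^2-\langle r,y\rangle .$$
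Hence $\|y_1\|\le\delta$ and $y^\top Ay\le\delta^2$.

*Case one: Theorem 1.* Sum (4) twice from the left end, and apply Fact 4 with $M=Cn^2\delta$ and $\theta=C\epsilon$. This gives
$$1=\|y\|\le Cn^3\delta\exp(Cn\epsilon)\le Cn^4\exp\!\big(C\sqrt{cn}-c_2\sqrt{n/c}\big),$$
with $c_2>0$ independent of $c$. For small $c$, this is false for every $n$.

*Case two: Theorem 2.* Use the orthonormal basis $p=\nu/\|\nu\|$, $q=(\sigma,-1)^\top/\|\nu\|$. In this basis,
$$\Gamma'_{pq}=-\frac{(1-\beta)\sigma}{1+\sigma^2},\qquad \Gamma'_{qq}=\frac{1-\beta}{1+\sigma^2},\qquad \Gamma'_{pp}=O(\epsilon^2).$$
Since $Q'=3((I-\Gamma')^{-1}-I)$, both $-Q'_{pq}$ and $Q'_{qq}$ are positive and of exact order $n^{-2}$. In particular, all off-diagonal entries of $A$ are nonpositive.

Let $Y$ be the entrywise absolute value of $y$. Then $Y^\top AY\le y^\top Ay\le\delta^2$. Since $0\preceq A\preceq5I$, we get $\|AY\|\le3\delta$. With $Y$ extended evenly, the $q$-rows read
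$$\Delta Y_j^q=Q'_{qq}(u_j)Y_j^q-|Q'_{pq}(u_j)|Y_j^p+O(\delta). \tag{5}$$
Drop the negative term and apply Fact 4 with $\theta=C/n$. This gives $Y^q_j\le Cn^2\delta$. Equation (5) now gives $Y_j^p\le Cn^4\delta$. Thus $1\le Cn^62^{-N/2}$, which is false for small $c$. ∎

*Completion of the proofs.* The Jacobian of a round is $W(I+Q'/3)^{-1}$. It has an eigenvalue greater than one whenever $I+Q'/3-W=A/3$ has a negative direction. Lemma 3 therefore proves conclusion 1.

Put $E(u)=\frac16u^\top\Lambda u+\frac13\sum_j\Pi(u_j)$ and $h=u^{t+1}-u^t$. By (2), $\nabla E(u^{t+1})=-Wh$, and
$$E(u^t)-E(u^{t+1})\ge\tfrac12h^\top(I+W)h-C\epsilon^2\|h\|^2\ge\tfrac14\|h\|^2 .$$
Orbits are bounded, so their limit points are fixed points, near which $E$ is analytic. By Fact 1, every orbit converges.

On the range of $W$, the map $\xi\mapsto WS(\xi)$ has invertible Jacobian because $S'\succ0$. The first round is a submersion onto this range, so it pulls null sets back to null sets. By Fact 2, almost every orbit has a limit with $A\succeq0$, and this limit is constant across workers by Lemma 3.

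At such a limit $\Gamma=0$, so $\nabla f(x_*)=0$. Testing $A$ on constant vectors gives $Q'\succeq0$. Hence $\Gamma'\succeq0$ and $\nabla^2f(x_*)\succeq0$. ∎

## C Proof of Theorem 3

We combine the exact fronts of the McMillan [1971] map with shifted barriers in the manner of Fife and McLeod [1977]. By Fact 5 it suffices to take $d=1$.

Let $\gamma'=\gamma(1+\sigma^2)$, and let $u$ now denote the models just before gossip. By (1),
$$u^{t+1}=S_f(Wu^t)-(1-\beta)e^{t+1},\qquad S_f=\mathrm{id}-\gamma'f' . \tag{6}$$
The last term is zero for $a=1$. For $a>1$ and initial states in a fixed bounded set, it is $O(n^{-2})$ by Lemma 1.

**The loss.** For small $\kappa>0$, put $\tau=\tanh\kappa$, choose $\gamma$ so that $\gamma'=8\tau^2/3$, and let
$$\Xi(t)=t-\frac{2\tau^2t(1-t^2)}{3(1-\tau^2t^2)},\qquad t_j^\pm=\tanh\big(\kappa(j-\lfloor n/2\rfloor\pm\tfrac14)\big).$$
The addition formula for $\tanh$ gives $(Wt^\pm)_j=\Xi(t_j^\pm)$, apart from an error $O(\exp(-\kappa n))$ at the two ends.

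Define $f_0'=(\mathrm{id}-\Xi^{-1})/\gamma'$. As $\kappa\to0$, it converges to $(x^3-x)/4$ uniformly on the complex disc $|x|\le3$.

Let $0\le\phi\le1$ be smooth, equal to one on $[-\frac34,\frac34]$, and supported in $[-\frac78,\frac78]$. Put
$$q_0(x)=\phi(x)\sin\big(2\pi\kappa^{-1}\operatorname{artanh}\Xi^{-1}(x)\big).$$
This function is $C/\kappa$-Lipschitz. Convolve it, at a scale that is a small constant times $\kappa$, with a real Schwartz kernel of integral one whose Fourier transform has compact support. The result $q$ is entire, is $C/\kappa$-Lipschitz on $\mathbb R$, and satisfies
$$\sup_{\mathbb R}|q-q_0|\le\tfrac1{20},\qquad \sup_{|\operatorname{Im}x|\le1}(|q|+|q'|)\le\exp(C_1/\kappa).$$

Set $\delta=\exp(-C_1/\kappa)$ and $f'=f_0'+\delta q$ on $[-2.2,2.2]$. Cut $f'-x$ off smoothly so that it vanishes outside $[-2.5,2.5]$. Then $|f'-x|\le2$, and $f(2x)/4\in\mathcal F_B^1$ for an absolute constant $B$.

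**The barriers.** At $x_j^\pm=\Xi(t_j^\pm)$ we have $q_0=\pm\phi$. The limit $(3x^2-1)/4$ of $f_0''$ is at least $-\frac14$ everywhere, and at least $\frac{11}{64}$ for $|x|\ge\frac34$. So $f_0''\pm q\ge\frac1{10}$ at $x_j^\pm$ for small $\kappa$. Since $\delta/\kappa\to0$, Taylor expansion gives
$$S_f(x_j^++\delta)\le t_j^++\delta-\frac{\gamma'\delta}{20},\qquad S_f(x_j^--\delta)\ge t_j^--\delta+\frac{\gamma'\delta}{20}.$$

Both $W$ and $S_f$ preserve order. Hence (6) preserves the box $t^--\delta\le u\le t^++\delta$ whenever the margin $\gamma'\delta/20$ exceeds the error terms.

- For $a=1$, take $\kappa=\sqrt{2C_1/n}$. Then $\exp(-\kappa n)=\delta^2$, which is negligible against the margin.
- For $a>1$, take $\kappa=C_1/\log n$. Then $\delta=1/n$, and the margin dominates $n^{-2}$.

In both cases a bounded open set of initial states enters the box in one step. Inside the box, $x_1$ stays near $-1$ and $x_n$ stays near $1$. Since $\gamma\asymp\kappa^2$, the theorem follows. ∎

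## D Proof of Theorem 4

**Proof sketch.** We construct a stable equilibrium of the continuum limit (Lemma 4), place it in a PL landscape (Lemma 5), and transfer it to the algorithm (Lemma 6).

We work with even $2\pi$-periodic functions and the inner product of $L^2(0,\pi)$. Let
$$\mathcal L=-\partial_s^2,\qquad \psi(\ell)=\frac{\ell(\ell+b)}{b+a\ell},\qquad \psi_k=\psi(k^2).$$
On $[0,\infty)$, $\psi$ is increasing and $\psi(\ell)\ge\ell$. A smooth even function $X$ is a *stable profile* for $F$ if
$$\psi(\mathcal L)X+\nabla F(X)=0,\qquad \big\langle\varphi,(\psi(\mathcal L)+\nabla^2F(X))\varphi\big\rangle\ge c\sup_s\|\varphi(s)\|^2 \tag{7}$$
for all smooth even $\varphi$.

**Lemma 4 (Scalar profile).** Some smooth $F_1:\mathbb R\to\mathbb R$ has a stable profile $x$ with $x(0)<0<x(\pi)$.

*Proof.* For $\mu>0$, let $G_e$ and $G_o$ be the sums of $1/(\pi(\psi_k+\mu))$ over the even and the odd integers $k$, respectively. We first choose $\mu$ so that $G_e<G_o$.

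Define $\mu_1,\mu_2$ by $\mu_1+\mu_2=b+a\mu$ and $\mu_1\mu_2=b\mu$. Put
$$J(m)=\frac1\pi\sum_{k\in\mathbb Z}\frac{(-1)^k}{k^2+m}=\frac1{\sqrt m\,\sinh(\pi\sqrt m)} .$$
Partial fractions give
$$G_e-G_o=\frac{(b-a\mu_1)J(\mu_1)-(b-a\mu_2)J(\mu_2)}{\mu_2-\mu_1}.$$
Now let $\mu\to\infty$.

- If $0<a<1$, then $\mu_1\to b/a$ and $\mu_2\sim a\mu$. Also $(b-a\mu_1)(b-a\mu_2)=b^2(1-a)$. So the first term of the numerator is negative and of order $1/\mu$, while the second is exponentially small in $\sqrt\mu$.
- If $a=0$, then $\mu_2=\bar\mu_1=b/2+i\tau$ with $\tau\to\infty$. The difference equals $-(b/\tau)\operatorname{Im}J(\mu_2)$. The continuous argument of $J(\mu_2)$ is unbounded, so both signs occur.

Fix such a $\mu$. Let $m$ be smooth, even and nondecreasing on $[0,\pi]$. Choose it antisymmetric about $\pi/2$ and equal to $\operatorname{sign}(s-\pi/2)$ on $[0,\pi]$ wherever $|s-\pi/2|\ge\delta$. Define $x=\mu(\psi(\mathcal L)+\mu)^{-1}m$.

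As $\delta\to0$, dominated convergence of the Fourier series gives $x\to x_0$ in $C^1$, where
$$x_0(\tfrac\pi2+t)=\frac4\pi\sum_{k>0,\ k\text{ odd}}\frac{\mu\sin kt}{k(\psi_k+\mu)},\qquad x_0'(\tfrac\pi2)=2\mu G_o .$$
The coefficients decrease strictly, and $\sum_{l=1}^M\sin((2l-1)t)=\sin^2(Mt)/\sin t$. Summation by parts shows that $x_0(\pi/2+t)>0$ for $0<t\le\pi/2$.

For small $\delta$, it follows that $x'>0$ on a fixed neighborhood of $\pi/2$. On the rest of $[0,\pi]$, $x$ has the sign of $m$ and is bounded away from zero. Hence $m=\Theta(x)$ for a smooth function $\Theta$. Setting $F_1'(y)=\mu(y-\Theta(y))$ gives the equation in (7).

Moreover, $F_1''(x)=\mu-V$, where $V=\mu m'/x'\ge0$ is supported in $|s-\pi/2|\le\delta$ and $\int V\to1/G_o$. By Cauchy–Schwarz,
$$\varphi(s)^2\le G(s)\,\langle\varphi,(\psi(\mathcal L)+\mu)\varphi\rangle,\qquad G(s)=\frac1\pi\sum_{k\in\mathbb Z}\frac{\cos^2ks}{\psi_k+\mu}.$$
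The function $G$ is continuous, with $G(\pi/2)=G_e$. So the quadratic form in (7) is at least
$$\big(1-G_e/G_o-o(1)\big)\langle\varphi,(\psi(\mathcal L)+\mu)\varphi\rangle .$$
Since $G$ is bounded, (7) follows for small $\delta$. ∎

**Lemma 5 (PL landscape).** There is a diffeomorphism $\Phi$ of $\mathbb R^4$, equal to the identity outside a bounded set, such that $F=\frac g2\|\Phi\|^2$ has a stable profile $X$ with $X(0)\ne X(\pi)$ and $\nabla F(X(s))\ne0$ for all $s$.

*Proof.* Let $Y=(x,\varepsilon\cos s,\varepsilon\cos2s)$, with $x$ from Lemma 4. Smooth even periodic functions are smooth functions of $\cos s$. So $Y$ traces a compact part of a smooth curve $\mathcal C$ that is a graph over the second coordinate. Near this part, define
$$F_3(y)=F_1(y_1)-\tfrac{\psi_1}2y_2^2-\tfrac{\psi_2}2y_3^2+\tfrac{\psi_2+1}2\operatorname{dist}(y,\mathcal C)^2 .$$
Then $\psi(\mathcal L)Y+\nabla F_3(Y)=0$. The gradient never vanishes along $Y$, because $\cos s$ and $\cos2s$ have no common zero.

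The function $x'$ is a nonzero solution of the fourth-order linear equation
$$\mathcal L(\mathcal L+b)x'+(b+a\mathcal L)\big(F_1''(x)x'\big)=0,$$
so its zeros are isolated. As $\varepsilon\to0$, the tangent line of $\mathcal C$ therefore tends to the first axis for almost every $s$.

On $\mathcal C$, the Hessian of $\frac12\operatorname{dist}^2$ is the normal projection. Hence $\nabla^2F_3(Y)$ converges in $L^1$ to $\mathrm{diag}(F_1''(x),\,\psi_2+1-\psi_1,\,1)$. The inequality in (7) holds for this limit and survives small $L^1$ perturbations. Fix a small $\varepsilon$. Then $X=(Y,0)$ is a stable profile for $\hat F(y,w)=F_3(y)+w^2/2$.

Now consider the maps
$$(y,w)\mapsto\big(y-\theta w\nabla F_3(y),\ (1-\theta)w+\theta\hat F(y,w)/g\big),\qquad 0\le\theta\le1 .$$
They are injective on $w=0$. Along $X$, their Jacobian determinant is $1-\theta+\theta^2\|\nabla F_3\|^2/g>0$. By compactness, they all embed one fixed neighborhood of the image of $X$.

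Follow the map at $\theta=1$ by the embeddings
$$(y,w)\mapsto\big(y,\ (1-\theta)w+\theta\sqrt{R^2+2w-\|y\|^2}\big),\qquad 0\le\theta\le1,$$
with $R$ large. Apply Fact 3 to both families and compose. The resulting $\Phi$ satisfies $\frac g2\|\Phi\|^2=\hat F+gR^2/2$ near the image of $X$. ∎

Given a stable profile $X$ for $F$, let $\xi^*$ consist of the values at $s_1,\dots,s_n$ of
$$z^*=\frac{\mathcal L+b}{b+a\mathcal L}X,\qquad e^*=X-z^* .$$
Define $R(z,e)=\big(-\nabla F(z+e),\ -be+(1-a)\nabla F(z+e)\big)$. By (7), $\mathcal L(z^*,e^*)=R(z^*,e^*)$.

**Lemma 6 (Transfer).** Let $X$ be a stable profile for a smooth $F$ with bounded Hessian. There is $\tau>0$ such that, for every small $r_1>0$, the following holds when $n$ is large and $\varepsilon=\|g\nabla f-\nabla F\|_{C^1}$ is small enough. The map given by $T=\lfloor\tau/\rho\rfloor$ rounds is a $\frac12$-contraction on the ball $\|\xi-\xi^*\|_\infty\le r_1$, and it moves $\xi^*$ by at most $r_1/4$.

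*Proof.* *The continuum operator is stable.* Let $\mathcal A=-\mathcal L+R'(z^*,e^*)$ and $H=\nabla^2F(X)$. Suppose $\mathcal A(z,e)=\lambda(z,e)$ with $\operatorname{Re}\lambda\ge0$. Then $\varphi=z+e$ satisfies
$$\psi(\lambda+\mathcal L)\varphi+H\varphi=0 .$$
For $\operatorname{Re}\ell\ge0$,
$$\operatorname{Im}\psi(\ell)=\operatorname{Im}\ell\cdot\frac{b^2+2b\operatorname{Re}\ell+a|\ell|^2}{|b+a\ell|^2}.$$
If $\lambda$ is not real, pairing with $\varphi$ and taking imaginary parts gives $\varphi=0$. If $\lambda$ is real, monotonicity of $\psi$ and (7) give the same conclusion. Then $(\lambda+\mathcal L+b)e=0$, so $e=z=0$.

As a bounded perturbation of the Neumann Laplacian, $\mathcal A$ has compact resolvent and generates an analytic semigroup. Hence $\|\exp(\tau\mathcal A)\|\to0$ as $\tau\to\infty$.

*The discrete operator is stable.* Let $M=W(I+\rho R'(\xi^*))$. Identify vectors with step functions on $(0,\pi)$, and extend $W$ by zero on their orthogonal complement. The eigenpairs in Section 2.1 show that $W^t\to\exp(-\tau\mathcal L)$ in operator norm when $t\rho\to\tau>0$.

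Expand $M^t$ in powers of $R'$. The term of order $m$ is bounded by $(C\tau)^m/m!$. It is a Riemann sum for the term of order $m$ in the Duhamel series of $\exp(\tau\mathcal A)$. Dominated convergence gives $M^t\to\exp(\tau\mathcal A)$ in the $L^2$ operator norm.

For $t_0=\lfloor1/\rho\rfloor$, the entries of $W^{t_0}$ are at most $\frac2n\sum_k|w_k|^{t_0}\le C/n$. The norms of the blocks of $M^{t_0}$ are at most $(1+C\rho)^{t_0}$ times these entries. So $M^{t_0}$ is uniformly bounded from $L^2$ to $L^\infty$. We can therefore fix $\tau$ such that $\|M^T\|_{\infty\to\infty}\le\frac14$ for large $n$.

*The nonlinear map contracts.* By (1), a round has the form $\xi\mapsto W(\xi+\rho R_n(\xi))$, where $R_n-R=O(\varepsilon)+o(1)$ in $C^1$ on bounded sets. Taylor expansion shows that one round moves $\xi^*$ by at most $C\rho(\varepsilon+o(1))$. Evenness makes this expansion valid at the two ends as well.

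Since $W$ is nonexpansive in $\|\cdot\|_\infty$, Gronwall's inequality gives three bounds over $T$ rounds:

- The point $\xi^*$ moves by at most $C(\varepsilon+o(1))$.
- Orbits from the ball stay within $C(r_1+\varepsilon+o(1))$ of $\xi^*$.
- On the ball, the Jacobian of the $T$-round map is within $C(r_1+\varepsilon+o(1))$ of $M^T$.

Choose $r_1$, then $\varepsilon$, then $n$. ∎

*Completion of the proof.* For $d=4$, start from $\frac12\|\Phi\|^2$. For $d=1$, start from $F_1/g$, modified away from the profile so that it equals $x^2/2$ outside a bounded set. Each function is $\frac12\|x\|^2$ plus a smooth compactly supported term.

Convolve that term with a narrow Gaussian. The resulting loss $f$ is entire and as close to the original in $C^2$ as Lemma 6 requires. After the rescaling of Fact 5, it lies in some $\mathcal F_B^d$.

The function $\frac12\|\Phi\|^2$ has one critical point, a nondegenerate minimum, and a small $C^2$ perturbation preserves this. The PL inequality holds near the minimum by strong convexity. It holds at infinity because $\nabla f=x+O(1)$, and in between by compactness.

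By Lemma 6, the $T$-round map has a unique fixed point in the ball. This point lies within $r_1/2$ of $\xi^*$ and attracts the whole ball. Its image under one round lies in the ball and is also fixed by the $T$-round map, so it is a fixed point of D-SUM.

Take $r=r_1/2$. For small $r_1$ and $\varepsilon$, all iterates stay close enough to the profile for the stated lower bounds to hold. This proves parts 1 and 2.

With noise, round $t$ gains a term $W(\rho\zeta_t+O(\rho^2))$, where the $\zeta_t$ are bounded martingale differences. Fix a small constant $\delta>0$. Azuma's inequality, with a union bound over coordinates and $t\le T$, gives
$$\Pr\Big[\max_{t\le T}\Big\|\rho\sum_{j<t}W^{t-j}\zeta_j\Big\|_\infty>\delta\Big]\le Cn^3\exp(-c\delta^2n^2).$$
Outside this event, Gronwall's inequality keeps the noisy orbit within $r_1/4$ of the exact one for $T$ rounds. The noisy orbit therefore ends in the ball again. A union bound over $\exp(c'n^2)$ consecutive blocks of $T$ rounds proves part 3. ∎
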